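# ON STRICT $(G,\delta)$-DERIVATIVES WITH SINGLE-VALUED $G$

Claude

*Autonomous unpublished manuscript*

We ask when a continuous mapping between Banach spaces can satisfy the hypotheses of Jourani's metric regularity theorem with a single-valued $G$ and $\delta(t)=t^r$, $r\ge 1$. For $1\le p,q<\infty$, such a mapping from $\ell_p$ to $\ell_q$ exists exactly when $r\ge p/q$. From $\ell_2$ to a separable space $Y$, the value $r=2$ is always possible, whereas $r<2$ forces $Y$ to be superreflexive and, if the mapping is Lipschitz, $Y^*$ to have type 2. When the remainder is required to be quadratic, we find the infimum of the possible $r$ for every separable $Y$ in terms of complex interpolation.

## 0. INTRODUCTION

Metric regularity is usually proved by correcting an approximate solution of $F(x)=y$ repeatedly (see [**13**] for a survey). In the theorem of Graves [**12**] the correction is read off from a linear surjection, so it depends on the residual $y-F(x)$ and not otherwise on $x$. Azé [**2**] carried this argument over to multifunctions. The criteria for Hölder regularity of Borwein and Zhuang [**6**] and Frankowska [**9**], and more recent ones such as those in [**7**], allow the correction to be chosen afresh at each point. Jourani [**14**] unified the two schemes through strict $(G,\delta)$-derivatives, in which corrections are taken from prescribed sets $G(z)$. In his applications with nonlinear $\delta$, these sets are whole balls.

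We ask what his theorem covers when each $G(z)$ is a single point. Its proof then becomes the explicit iteration
$$x_{n+1}=x_n+g(y-F(x_n))$$
with one fixed mapping $g$, which we call a corrector. For $\delta(t)=t^r$ we say that $g$ has order $r$. Graves's theorem requires the range to be a linear quotient of the domain. Which pairs of spaces, and which orders, does a nonlinear corrector allow?

On a finite-dimensional domain, a continuous mapping with a corrector always has one of order 1 (Proposition 1.9). In infinite dimensions the order is governed by the geometry of the spaces. For mappings from Hilbert space to $L_q$ we obtain the following least orders, all of them attained.

| | $1\le q\le 2$ | $2<q<\infty$ |
|---|---|---|
| $F$ continuous | $2/q$ | $1$ |
| $F$ continuous, remainder quadratic or zero | $2/q$ | $2-2/q$ |
| $F$ locally Lipschitz | $2/q$ | $2$ |

In the last row the order jumps at $q=2$ from 1 to 2, a value which suffices for every separable range. The middle row is a case of a formula valid for all separable ranges (Corollary 1.8).

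The closest results known to us concern nonlinear surjections. Bates [**3**] mapped every infinite-dimensional Banach space onto every separable one by a Lipschitz $C^1$ mapping. On the other hand, a uniform quotient of a Hilbert space is isomorphic to a Hilbert space [**4**]. Correctors detect a scale of classes between these extremes. The classes are those which Pisier [**20**] studied by linear methods. He showed that the subquotients of his $\theta$-Hilbertian spaces are characterised by power-type estimates for matrices acting on vector-valued $\ell_2$.

Throughout, $X$ and $Y$ are real Banach spaces, $Y$ is separable and nonzero, and $r\ge1$. We write $B_X$, or just $B$, for the closed unit ball, $L_p$ for $L_p[0,1]$, and $\mathbb E$ for expectation. The constant $C$ may change from line to line. For type, Kahane's inequality, symmetrisation and the contraction principle we refer to [**16**]. For single-valued $F$ and $G$, the hypotheses of [**14**, Theorem 1.3] read as follows.

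DEFINITION 0.1: A mapping $F\colon X\to Y$ satisfies $(J_r)$ at $x_0$ if there are a linear space $Z$ with an invariant distance $d$, a mapping $G\colon Z\to X$ and a multifunction $L\colon X\rightrightarrows Y$ such that:

(a) $\|G(z)\|\le Cd(0,z)$ for $z$ near $0$;

(b) for each $\varepsilon>0$, if $(x,z)$ is close enough to $(x_0,0)$ and $v\in L(G(z))\cap B_Y$, then
$$\|F(x+G(z))-F(x)-v\|\le\varepsilon\, d(0,z)^r;$$

(c) each small $v\in Y$ lies in $L(G(z))$ for some $z$ with $d(0,z)^r\le C\|v\|$.

REMARK. For continuous $F$, Jourani's theorem then gives $d(x,F^{-1}(y))\le C\|y-F(x)\|^{1/r}$ for all $(x,y)$ near $(x_0,F(x_0))$.

## 1. THE MAIN RESULT

DEFINITION 1.1: A *corrector of order* $r$ for $F\colon X\to Y$ at $x_0$ is a mapping $g$ from a neighbourhood of $0\in Y$ into $X$ such that $\|g(v)\|\le b\|v\|^{1/r}$ for some $b>0$ and
$$R(x,v):=F(x+g(v))-F(x)-v=o(\|v\|)\quad\text{as }(x,v)\to(x_0,0).$$
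It is *quadratic* if $\|R(x,v)\|\le C\|v\|^{2/r}$ near $(x_0,0)$, and *exact* if $R=0$. No continuity of $g$ is required.

REMARK. Condition $(J_r)$ holds if and only if there is a corrector of order $r$. Given $(J_r)$, put $g(v)=G(z)$ with $z$ as in (c).

Conversely, choose $\alpha>0$ such that $\|R(x_0,v)\|\le\|v\|/2$ on $\alpha B_Y$. Take $Z=Y$ with the distance $\|z-z'\|^{1/r}$, let $G=g$ on $\alpha B_Y$ and $G=0$ elsewhere, and put $L(u)=\{v\in\alpha B_Y: g(v)=u\}$. If $z\in\alpha B_Y$ and $v\in L(G(z))$, then $v-z=R(x_0,z)-R(x_0,v)$, so $\|v\|\le3\|z\|$. This gives (b), and (a) and (c) are clear.

A corrector of order $r$ also has every larger order. In the proofs we take $x_0=0$ and $F(0)=0$.

DEFINITION 1.2 (see [**20**]): For $0<\theta<1$, a *strictly $\theta$-Hilbertian* space is a complex interpolation space $[E_0,E_1]_\theta$ in which $E_1$ is a Hilbert space. By a quotient of it we mean the range of a bounded real-linear surjection. We denote by $\theta(Y)$ the supremum of the $\theta$ for which $Y$ is such a quotient, with $\theta(Y)=0$ if there are none.

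The space $Y$ is *uniformly curved* if for each $\varepsilon>0$ there is $\tau>0$ with this property: for every $n$, each matrix $T$ with $\|T\|\le\tau$ and $\|(|T_{ij}|)\|\le1$ on $\ell_2^n$ has norm at most $\varepsilon$ on $\ell_2^n(Y)$. Such spaces are superreflexive [**20**, Section 2].

THEOREM 1.3. *Let $Y$ be a separable Banach space.*

(i) *Some $F\colon\ell_2\to Y$, Lipschitz on bounded sets, has an exact corrector of order 2.*

(ii) *If $Y$ is a quotient of a strictly $\theta$-Hilbertian space, then some continuous $F\colon\ell_2\to Y$ has an exact corrector of order $2-\theta$.*

*Conversely, suppose that a continuous $F\colon\ell_2\to Y$ has a corrector of order $r<2$ at $x_0$. Then:*

(iii) *$Y$ is uniformly curved, and hence superreflexive.*

(iv) *If the corrector is quadratic, then $Y$ is a quotient of a strictly $\theta$-Hilbertian space for every $\theta\in(0,2-r)$.*

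(v) *If $F$ is Lipschitz near $x_0$, then $Y^*$ has type 2.*

The proof uses two lemmas. The first adapts the approximation scheme of Michael [**19**].

LEMMA 1.4. *Let $\Gamma$ be a closed additive subgroup of $X$, and let $h\colon\Gamma\to Y$ be additive and continuous. There is a continuous $F\colon X\to Y$ such that $F(x+\gamma)=F(x)+h(\gamma)$ for all $x\in X$ and $\gamma\in\Gamma$.*

PROOF: Call a mapping equivariant if it satisfies this identity. We construct equivariant mappings $F_n$, $n\ge1$, such that
$$\limsup_{x'\to x}\|F_n(x')-F_n(x)\|\le2^{-n-1},\qquad \|F_{n+1}(x)-F_n(x)\|\le2^{-n}\qquad(x\in X).$$
Their uniform limit is then continuous and equivariant.

Start from $F_0=0$, of which nothing is required. Given $F_n$, choose about each $c\in X$ an open ball $U_c$ of radius $\rho_c$ such that $\|h\|\le2^{-n-2}$ on $\Gamma\cap3\rho_cB$ and, if $n\ge1$, $\|F_n-F_n(c)\|\le2^{-n}$ on $U_c$. In each coset of $\Gamma$ meeting $U_c$, pick one point of $U_c$ and assign it the value $F_n(c)$. This determines an equivariant mapping $\Phi_c$ on $U_c+\Gamma$. Its values at two points less than $\rho_c$ apart differ by at most $2^{-n-2}$. If $n\ge1$, equivariance also gives $\|\Phi_c-F_n\|\le2^{-n}$.

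Take a locally finite partition of unity on the metric space $X/\Gamma$ with supports in the images of the $U_c$, and lift it to $(\lambda_c)$ on $X$. Then $F_{n+1}=\sum_c\lambda_c\Phi_c$ has the required properties. ∎

The second lemma extracts a linear inequality from a corrector. Inequalities of this form go back to the absolutely continuous operators of [**17**].

LEMMA 1.5. *Let $X=\ell_2$, $F(0)=0$, $s,\varepsilon>0$ and $0<t\le\eta$. Suppose that $\|F(x)\|\le1$, $\|g(v)\|\le t$ and $\|R(x,v)\|\le\varepsilon s$ whenever $\|x\|\le2\eta$ and $\|v\|=s$. Then, for all unit vectors $w_1,\dots,w_n\in Y$ and real $a_1,\dots,a_n$,*
$$\Big\|\sum a_jw_j\Big\|\le\Big(\varepsilon+\frac{2t^2}{s\eta^2}\Big)\sum|a_j|+\frac4{s\eta}\Big\|\sum a_jg(sw_j)\Big\|.$$

PROOF: We may assume that $\sum|a_j|=1$. Put $w=\sum a_jw_j$ and $m=\sum a_jg(sw_j)$, and let $y^*$ be a unit functional norming $w$. On $2\eta B$ consider the bounded function
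$$\Theta(x)=\langle y^*,F(x)\rangle-2\|x\|^2/\eta^2.$$
It vanishes at $0$ and is less than $-1$ outside $\eta B$, so its supremum is approached in $\eta B$.

For $x\in\eta B$, the point $x_j=x+\operatorname{sgn}(a_j)g(sw_j)$ lies in $2\eta B$. Moreover $F(x_j)-F(x)$ is within $\varepsilon s$ of $\operatorname{sgn}(a_j)sw_j$; when $a_j<0$, use the bound on $R$ at $x_j$. Hence
$$\sup\Theta-\Theta(x)\ge\sum|a_j|\big(\Theta(x_j)-\Theta(x)\big)\ge s(\|w\|-\varepsilon)-\frac{2(2\eta\|m\|+t^2)}{\eta^2}.$$
The left side can be made arbitrarily small. ∎

PROOF OF THEOREM 1.3: Fix a dense sequence $(v_j)$ of nonzero vectors in $Y$. By successive approximation, every $v\ne0$ has an expansion
$$v=\sum_{m\ge1}v_{j_m},\qquad\|v_{j_m}\|\le3\cdot2^{-m}\|v\|.\tag{1.3.1}$$

(i) Let $\varphi\colon\mathbb R\to\mathbb R$ be the 2-Lipschitz function which vanishes on $[-1/4,1/4]$ and satisfies $\varphi(s+1)=\varphi(s)+1$. Then $|\varphi(s)-\varphi(s')|\le8(|s|+|s'|)|s-s'|$. With $t_j=\|v_j\|^{1/2}$, we use a diagonal series of the kind found in [**3**, **15**]:
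$$F(x)=\sum_j\varphi(x_j/t_j)v_j.$$
It converges absolutely, and $\|F(x)-F(x')\|\le8(\|x\|+\|x'\|)\|x-x'\|$. If $(e_j)$ is the unit vector basis, then $F(x+t_je_j)=F(x)+v_j$. By (1.3.1) and continuity, $g(v)=\sum_mt_{j_m}e_{j_m}$ is an exact corrector of order 2.

(ii) Let $Q\colon[E_0,E_1]_\theta\to Y$ be the surjection, and put $r=2-\theta$ and $t_j=\|v_j\|^{1/r}$. By the open mapping theorem, Calderón's space of analytic functions on the strip $0\le\operatorname{Re}z\le1$ contains functions $f_j$ of norm at most $Ct_j^r$ with $Qf_j(\theta)=v_j$. After multiplying $f_j(z)$ by $t_j^{\theta-z}$, we have
$$\|f_j(i\tau)\|_{E_0}\le Ct_j^2,\qquad\|f_j(1+i\tau)\|_{E_1}\le Ct_j\qquad(\tau\in\mathbb R).$$
Calderón's inequality [**5**, Lemma 4.3.2] provides probability measures $\mu_0,\mu_1$ on $\mathbb R$ such that every $f$ in that space satisfies
$$\|f(\theta)\|_\theta\le\Big(\int\|f(i\tau)\|_{E_0}\,d\mu_0\Big)^{1-\theta}\Big(\int\|f(1+i\tau)\|_{E_1}\,d\mu_1\Big)^{\theta}.$$

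Let $K$ be the closed real span in $L_2(\mu_1;E_1)$ of the functions $k_j(\tau)=f_j(1+i\tau)$. In the separable Hilbert space $\ell_2\oplus K$ put $u_j=(t_je_j,k_j)$, so that $\|u_j\|\le Ct_j$. Consider a finite sum $\gamma=\sum n_ju_j$ with integer coefficients. Since $|n_j|\le n_j^2$,
$$\Big\|\sum n_jv_j\Big\|\le C\Big(\sum|n_j|t_j^2\Big)^{1-\theta}\Big\|\sum n_jk_j\Big\|^\theta\le C\|\gamma\|^{2-\theta}.$$
Thus $u_j\mapsto v_j$ extends to an additive mapping $h$ on the closed group $\Gamma$ generated by the $u_j$. Using (1.3.1), put $g(v)=\sum_mu_{j_m}\in\Gamma$. Then
$$\|h(\gamma)\|\le C\|\gamma\|^r,\qquad h(g(v))=v,\qquad\|g(v)\|\le C\|v\|^{1/r}.\tag{1.3.2}$$
Lemma 1.4 supplies a continuous $F$ for which $g$ is an exact corrector.

(iii) Given $\varepsilon>0$, choose $\eta$ such that $\|F(x)\|\le1$ and $\|R(x,v)\|\le\varepsilon\|v\|$ for $x\in2\eta B$ and small $v$. Since $r<2$, we can take $s$ so small that $t=bs^{1/r}$ satisfies $t\le\eta$ and $2t^2\le\varepsilon s\eta^2$. Put $\psi(y)=4(s\eta)^{-1}\|y\|\,g(sy/\|y\|)$ and $\psi(0)=0$. Then $\|\psi(y)\|\le C_\varepsilon\|y\|$, and Lemma 1.5 gives
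$$\Big\|\sum a_jy_j\Big\|\le2\varepsilon\sum|a_j|\,\|y_j\|+\Big\|\sum a_j\psi(y_j)\Big\|$$
for arbitrary $y_j\in Y$. Apply this to each row of a matrix $T$ with $\|(|T_{ij}|)\|\le1$. As $T$ has norm $\|T\|$ on $\ell_2^n(\ell_2)$, its norm on $\ell_2^n(Y)$ is at most $2\varepsilon+C_\varepsilon\|T\|$.

(iv) Put $\beta=2-r$. We can now keep $\eta$ fixed in Lemma 1.5 and take $s=2^{-kr}$, $t=b2^{-k}$ and $\varepsilon=C2^{-k\beta}$ for all $k\ge k_0\ge1$. For a unit vector $w$ let $\psi_k(w)=2^kg(2^{-kr}w)$, which has norm at most $b$. We obtain
$$\Big\|\sum a_jw_j\Big\|\le C2^{-k\beta}\Big(\sum|a_j|+2^k\Big\|\sum a_j\psi_k(w_j)\Big\|\Big).\tag{1.3.3}$$

Let $(w_j)$ be dense in the unit sphere of $Y$. On complex $\ell_1$ define the surjection $Va=\sum(\operatorname{Re}a_j)w_j$ and the Hilbertian norm
$$|a|^2=\|a\|_2^2+\sum_{k\ge k_0}k^{-2}\Big\|\sum_ja_j\psi_k(w_j)\Big\|^2,$$
where the inner sums are taken in complex $\ell_2$. Then $\ell_1$ embeds continuously in its completion $H$ for this norm, and (1.3.3) yields
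$$\|Va\|\le Ck2^{-k\beta}(\|a\|_1+2^k|a|).\tag{1.3.4}$$

Let $0<\theta<\beta$ and $E=[\ell_1,H]_\theta$. Take $a\in\ell_1$ with $\|a\|_E=1$. The inclusion $E\subset(\ell_1,H)_{\theta,\infty}$ [**5**, Theorem 4.7.1] gives decompositions $a=a^k+b^k$ with
$$\|a^k\|_1+2^k|b^k|\le C2^{k\theta}.$$
Applied to $d^k=a^{k+1}-a^k=b^k-b^{k+1}$, inequality (1.3.4) shows that $\|Vd^k\|\le Ck2^{-k(\beta-\theta)}$. Applied to $b^k=a-a^k$, it shows that $Vb^k\to0$. Hence $Va=Va^{k_0}+\sum_{k\ge k_0}Vd^k$ has norm at most $C$. Since $\ell_1$ is dense in $E$ [**5**, Theorem 4.2.2], $V$ extends to a bounded surjection from $E$ onto $Y$.

(v) We average $F$ over centred sums of corrections and differentiate with respect to their distribution. The final integration by parts is borrowed from the proof of the van Trees inequality [**11**].

Let $z_1,z_2,\dots$ be independent with density $\frac12e^{-|z|}$. Put $\kappa(z)=\frac12\tanh z$, $c=\mathbb E\kappa'(z_1)>0$ and $\varepsilon=c/16$. Choose $\eta$ such that $F$ is $\Lambda$-Lipschitz and bounded by 1 on $2\eta B$, and $\|R(x,v)\|\le\varepsilon\|v\|$ for $x\in\eta B$ and small $v$. Composing with the nearest point mapping onto $2\eta B$, we may suppose that $F$ is $\Lambda$-Lipschitz and bounded by 1 everywhere.

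Put $t=bs^{1/r}$ and $N=\lceil8/(cs)\rceil$. Since $r<2$, $Nt^2$ tends to zero like a power of $s$. We can therefore fix $s$ so small that the bound on $R$ holds for $\|v\|\le s$ and
$$t\sqrt N\le\eta/2,\qquad(\Lambda t+s)\exp\big(-\eta^2/(8Nt^2)\big)\le\varepsilon s.\tag{1.3.5}$$

Let $y_1^*,\dots,y_m^*\in Y^*$, and let $A$ be the mean of $\|\sum\sigma_iy_i^*\|$ over $\sigma\in\{-1,1\}^m$. Choose $w(\sigma)\in B_Y$ at which $\sum\sigma_iy_i^*$ takes at least half its norm, and put $u(\sigma)=g(sw(\sigma))$. Then $\|u(\sigma)\|\le t$.

For $a\in(-\frac12,\frac12)^m$, let $\mathbb E_a$ refer to independent signs $\sigma_i$ with means $a_i$. Write $\bar u(a)=\mathbb E_au$ and $\bar w(a)=\mathbb E_aw$. The variables $S_i=\sigma_i/(1+a_i\sigma_i)$ are independent, have mean zero and are bounded by 2. Every function $W$ of $\sigma$ satisfies $\partial_i\mathbb E_aW=\mathbb E_a(S_iW)$. With independent copies $\sigma^1,\dots,\sigma^N$ of $\sigma$, define
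$$M(a)=\mathbb E_aF\big(u(\sigma^1)+\xi\big),\qquad\xi=\sum_{k=2}^Nu(\sigma^k)-N\bar u(a).$$
The mapping $M$ is Lipschitz and bounded by 1.

We have $\mathbb E_a\|\xi\|^2\le Nt^2$, and changing one $\sigma^k$ changes $\|\xi\|$ by at most $2t$. The bounded differences inequality [**18**] therefore bounds the probability that $\|\xi\|>\eta$ by $\exp(-\eta^2/(8Nt^2))$. On that event we still have $\|R(\xi,sw(\sigma^1))\|\le\Lambda t+s$. Since $\xi$ is independent of $\sigma^1$, (1.3.5) gives
$$\mathbb E_a\big(F(u(\sigma^1)+\xi)\mid\sigma^1\big)=\mathbb E_aF(\xi)+sw(\sigma^1)+e(a,\sigma^1),\qquad\|e\|\le2\varepsilon s.$$

Now differentiate the finite sum defining $\langle y_i^*,M\rangle$. By symmetry the probabilities contribute $N$ equal terms, in which the constant $\mathbb E_aF(\xi)$ disappears because $\mathbb E_aS_i=0$. The dependence through $\bar u$ is controlled by $\Lambda$. Thus, almost everywhere,
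$$\frac1N\partial_i\langle y_i^*,M\rangle\ge s\langle y_i^*,\partial_i\bar w\rangle+\mathbb E_a\langle S_iy_i^*,e\rangle-\Lambda\|y_i^*\|\,\|\partial_i\bar u\|.\tag{1.3.6}$$
Substitute $a_j=\kappa(z_j)$ for all $j$, multiply by $\kappa'(z_i)\in(0,\frac12]$, sum over $i$ and take expectations. We estimate the four resulting terms.

On the left, integration by parts gives
$$\frac1N\,\mathbb E\Big\langle\sum\operatorname{sgn}(z_i)y_i^*,M(a)\Big\rangle\le\frac AN.$$
The function $\partial_i\bar w$ does not depend on $a_i$ and is affine in each of the other variables, which are independent and centred. So the first term on the right becomes
$$cs\sum\langle y_i^*,\partial_i\bar w(0)\rangle=cs\,\mathbb E_0\Big\langle\sum\sigma_iy_i^*,w(\sigma)\Big\rangle\ge\frac{csA}2.$$
For fixed $z$, the variables $\kappa'(z_i)S_i$ are independent, centred and bounded by 1. Symmetrisation and contraction give $\mathbb E_a\|\sum\kappa'(z_i)S_iy_i^*\|\le2A$, so the second term is at least $-4\varepsilon sA$. Finally, Bessel's inequality gives
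$$\sum\|\partial_i\bar u\|^2=\sum\|\mathbb E_a(S_iu)\|^2\le4t^2,$$
so the third term is at least $-\Lambda t(\sum\|y_i^*\|^2)^{1/2}$.

Since $Ns(c/2-4\varepsilon)\ge2$, we conclude that
$$A\le N\Lambda t\Big(\sum\|y_i^*\|^2\Big)^{1/2}.$$
The constant was fixed before the functionals were chosen, so $Y^*$ has type 2. ∎

REMARKS. (1) The mapping in (i) satisfies $\|F(x)\|\le8\|x\|^2$. It is therefore not metrically regular at the origin in the usual linear sense, although one correction solves $F(x)=y$ from any starting point.

(2) For a general $Y$ and a remainder which is merely $o(\|v\|)$, Theorem 1.3 gives necessary conditions and sufficient conditions, and we have not determined the least order. For the classical spaces the next theorem does so.

THEOREM 1.6. *Let $1\le p,q<\infty$ and $r\ge1$. A continuous mapping with a corrector of order $r$ exists*

(i) *from $\ell_p$ to $\ell_q$ if and only if $r\ge p/q$;*

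(ii) *from $L_p$ to $L_q$ if and only if $r\ge\min(p,2)/q$.*

PROOF: *Sufficiency.* Let $\mu$ be counting measure on $\mathbb N$ or Lebesgue measure on $[0,1]$. Put $X=L_p(\mu;\ell_p(\mathbb Z))$, which is isometric to $L_p(\mu)$, and $Y=L_q(\mu)$. It is enough to reach the order $\max(1,p/q)$. Indeed, for $p>2$ the space $L_p$ has a complemented copy of $L_2$, and we may compose the example for $L_2$ with the projection. For $p=q$ use a linear isometry. In the other cases we take $F(x)=f\circ x$ for a suitable $f\colon\ell_p(\mathbb Z)\to\mathbb R$.

Suppose that $q<p$, and put $r=p/q$. With $\varphi$ as above, let
$$f(\xi)=\sum_{k\in\mathbb Z}2^k\varphi(2^{-k/r}\xi_k).$$
Only indices with $2^{k/r}\le4(\|\xi\|+\|\xi'\|)$ contribute to $f(\xi)-f(\xi')$. Summing a geometric series gives
$$|f(\xi)-f(\xi')|\le C(\|\xi\|+\|\xi'\|)^{r-1}\|\xi-\xi'\|.$$
By Hölder's inequality, $F$ maps $X$ into $Y$ and is Lipschitz on bounded sets. If $|a|=\sum b_k2^k$ is the standard binary expansion, put $\gamma(a)=\operatorname{sgn}(a)\sum b_k2^{k/r}e_k$. Then $\|\gamma(a)\|\le C|a|^{1/r}$ and $f(\xi+\gamma(a))=f(\xi)+a$. Hence $g(v)=\gamma\circ v$ is an exact corrector of order $r$.

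Suppose that $q>p$, and put $\alpha=q/p$. Let $\chi(s)=\max(-1,\min(s,1))$ and
$$f(\xi)=\sum_{k\in\mathbb Z}2^k\chi(2^{-k\alpha}\xi_k).$$
We have
$$|f(\xi)-f(\xi')|\le\sum_k\min\big(2^{k+1},2^{k(1-\alpha)}\|\xi-\xi'\|\big)\le C\|\xi-\xi'\|^{1/\alpha},$$
so $F\colon X\to Y$ is Hölder continuous. Put $\gamma(0)=0$, and $\gamma(a)=2^{k(\alpha-1)}a\,e_k$ when $2^{k-1}\le|a|<2^k$. Then $\|\gamma(a)\|\le2^{k\alpha}\le(2|a|)^\alpha$. For $v=sw$ with $\|w\|=1$ and $0\le s\le1/2$, let $g(v)=s\,\gamma\circ w$. Then $\|g(v)\|\le2^\alpha\|v\|$.

Consider a point $\omega$ with $2^{k-1}\le|w(\omega)|<2^k$. If $\|x(\omega)\|\le2^{k\alpha}/2$, the argument of $\chi$ in the $k$th term stays in $[-1,1]$ during the correction, so $R(x,v)(\omega)=0$. Otherwise, since $\chi$ is nondecreasing and 1-Lipschitz,
$$|R(x,v)(\omega)|\le s|w(\omega)|\le s2^k\le s(2\|x(\omega)\|)^{1/\alpha}.$$
Integration gives $\|R(x,v)\|\le(2\|x\|)^{1/\alpha}\|v\|$. Thus $g$ is a corrector of order 1 at the origin.

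*Necessity.* We use a cube argument in the manner of Enflo [**8**]. Put $p_0=p$ in case (i) and $p_0=\min(p,2)$ in case (ii). Choose $\eta$ such that $\|F(x)\|\le1$ and $\|R(x,v)\|\le\|v\|/8$ for $x\in2\eta B$ and small $v$. Let $y_j$ be disjointly supported unit vectors in $Y$, and let $y_j^*$ be norming functionals with the same supports.

For small $t>0$ put $s=t^r$ and $u_j=g(sy_j)$, so that $\|u_j\|\le bt\le\eta$. Using the remainder estimate twice at $x-u_i$, we find
$$\langle y_j^*,F(x+u_j-u_i)-F(x)\rangle\ge3s/4\qquad(x\in\eta B,\ i\ne j).\tag{1.6.1}$$

Fix $0<\beta<p_0$ and put $n=\lceil t^{-\beta}\rceil$. There are $2n$ distinct indices such that the vectors $d_k=u_{j_k}-u_{i_k}$ satisfy
$$\mathbb E\Big\|\sum_{k=1}^n\sigma_kd_k\Big\|\le Ctn^{1/p_0}$$
for uniform random signs. If the domain has type $p_0$, any indices will do. In the remaining case it is $\ell_p$ with $p>2$. We then pass to a weakly convergent subsequence of $(u_j)$. Its consecutive differences are weakly null, so $n$ of them can be chosen within $t/n$ of disjointly supported vectors.

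Put $x_\sigma=\frac12\sum\sigma_kd_k$, and let $\pi$ be the probability that $\|x_\sigma\|>\eta$. By the inequalities of Kahane and Markov, $\pi=O(t^{m(1-\beta/p_0)})$ for every $m$, so $\pi=o(s)$. Let $\Phi(\sigma)=F(x_\sigma)$ if $\|x_\sigma\|\le\eta$, and $\Phi(\sigma)=0$ otherwise. Changing $\sigma_k$ from $-1$ to $1$ adds $d_k$ to $x_\sigma$. Hence (1.6.1) gives, for small $t$,
$$\mathbb E\langle\sigma_ky_{j_k}^*,\Phi(\sigma)\rangle\ge\tfrac12\big(\tfrac34s(1-2\pi)-4\pi\big)\ge s/4.$$
Sum over $k$. Since $\|\Phi\|\le1$ and $\|\sum\sigma_ky_{j_k}^*\|=n^{1-1/q}$, we get $ns/4\le n^{1-1/q}$. Thus $t^{r-\beta/q}\le4$ for all small $t$, which forces $r\ge\beta/q$. Let $\beta$ tend to $p_0$. ∎

For $q>2$ we thus have a corrector of order 1 for a mapping from $\ell_2$ to $\ell_q$, although Graves's theorem applies to no mapping between these spaces. The next corollary shows the cost of asking for a better remainder or for a Lipschitz mapping.

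COROLLARY 1.7. *Let $Y$ be $\ell_q$ or $L_q$, with $1\le q<\infty$. The least orders of correctors for mappings from $\ell_2$ to $Y$ are those in the table of the introduction.*

PROOF: The first row is Theorem 1.6 with $p=2$. For $q\le2$, the example in its proof is Lipschitz on bounded sets and has an exact corrector, which settles the first column.

Let $q>2$. Then $Y^*$ does not have type 2, so the last entry follows from Theorem 1.3(i) and (v). Since $L_q(\mu)=[L_\infty(\mu),L_2(\mu)]_{2/q}$ for complex scalars, Theorem 1.3(ii) gives an exact corrector of order $2-2/q$.

It remains to bound the order $r<2$ of a quadratic corrector. Let $(A_{ij})$ be a Hadamard matrix of size $n=4^k$, and put $w_j=n^{-1/q}\sum_iA_{ij}y_i$, where the $y_i$ are disjointly supported unit vectors. By orthogonality, the mean over $i$ of $\|\sum_jA_{ij}\psi_k(w_j)\|^2$ is at most $b^2n$. Choose a row $i$ which does not exceed the mean. As $\sum_jA_{ij}w_j=n^{1-1/q}y_i$, inequality (1.3.3) gives $n^{1-1/q}\le Cn^{r/2}$. Letting $k\to\infty$, we obtain $r\ge2-2/q$. ∎

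Exact correctors can also be described in terms of groups. Gao and Pestov [**10**] proved that every abelian Polish group is a topological quotient of a closed subgroup of the unitary group. Andoni, Naor and Neiman [**1**] embedded the square root of every finite metric almost isometrically in a quadratic Wasserstein space. The following corollary finds the best exponent for each separable Banach space when the embedding must be additive and the target is a quotient group of $\ell_2$.

COROLLARY 1.8. *For every separable Banach space $Y$, each of the following numbers equals $2-\theta(Y)$:*

(a) *the infimum of the orders of quadratic correctors for continuous mappings from $\ell_2$ to $Y$;*

(b) *the same infimum for exact correctors;*

(c) *the infimum of the $r\ge1$ for which $Y$, with the distance $\|y-y'\|^{1/r}$, is bi-Lipschitz isomorphic as a group to $\Gamma/\Gamma_0$ with its quotient distance, for some closed additive subgroups $\Gamma_0\subset\Gamma$ of $\ell_2$.*

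PROOF: Theorem 1.3(iv) shows that (a) is at least $2-\theta(Y)$, and clearly (a) is at most (b). An isomorphism as in (c) amounts to an additive $h\colon\Gamma\to Y$ and a mapping $g$ satisfying (1.3.2), with $\Gamma_0=\ker h$. By Lemma 1.4, (b) is therefore at most (c).

The proof of Theorem 1.3(ii) provides such a pair with $r=2-\theta$ for each admissible $\theta$. The proof of Theorem 1.3(i) provides one with $r=2$: restrict $F$ to the closed group generated by the $t_je_j$. Hence (c) is at most $2-\theta(Y)$. ∎

We end by showing that orders greater than 1 are needed only on infinite-dimensional domains.

PROPOSITION 1.9. *If $\dim X<\infty$ and a continuous $F\colon X\to Y$ has a corrector at $x_0$, then it has one of order 1 at $x_0$.*

PROOF: Choose an open ball $U$ about $x_0$ such that $\|F(x+g(v))-F(x)\|\le2\|v\|$ for $x\in U$ and small $v$. Let $X_0$ be the set of $e\in X$ such that $F(x+se)=F(x)$ whenever $x$ and $x+se$ lie in $U$. It is a linear subspace, because a segment of $U$ in the direction $e+e'$ can be replaced by a fine staircase in $U$.

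Let $P$ be a linear projection with kernel $X_0$. Then $F(x+Pg(v))=F(x+g(v))$ whenever both arguments lie in $U$. It therefore suffices to prove that $\|Pg(v)\|=O(\|v\|)$.

If this fails, there are $v_n\to0$ such that $u_n=Pg(v_n)$ satisfies $\|v_n\|/\|u_n\|\to0$ and $u_n/\|u_n\|\to e$, a unit vector of $PX$. Let $x,x+se\in U$ with $s>0$, and put $m_n=\lfloor s/\|u_n\|\rfloor$. For large $n$, all the points $x+ju_n$ and $x+ju_n+g(v_n)$ with $0\le j\le m_n$ lie in $U$. Consequently
$$\|F(x+m_nu_n)-F(x)\|\le2m_n\|v_n\|\to0.$$
Since $m_nu_n\to se$, continuity gives $F(x+se)=F(x)$. Thus $e\in X_0\cap PX=\{0\}$, a contradiction. ∎
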